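# Hermite least squares regression beyond the stability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator on the first $m$ Hermite functions in a heteroskedastic regression model, at dimensions that violate the stability condition. For Gaussian and other exponential-type designs, we find the exact asymptotic maximal risk in empirical norm for all $1\ll m\le n^{1-\epsilon}$. Past a threshold $k$, logarithmic in $n$, the bias is that of the much larger model of dimension $(m+k)^2/(4k)$, and the leverage distribution moves from the semicircle law to the arcsine law. Stable dimensions give only logarithmic rates. Unstable ones give $n^{-2s/(2s+1)}$ times an explicit power of $\log n$, which is minimax for Gaussian design and noise. Clipping transfers this rate to the integral norm. A nonasymptotic form of the bias reduction holds for general designs and for the Laguerre basis.

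**Keywords:** Hermite basis. Heteroskedastic regression. Least squares estimation. Leverage. Stability condition.

## 1. Introduction

This paper deals with projection estimation of a regression function on the real line when the Gram matrix is severely ill-conditioned. We observe
$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
The $X_i$ are i.i.d. with density $f$. The $\varepsilon_i$ are i.i.d., centered, of variance one and independent of the $X_i$. Let $(h_j)$ be the orthonormal Hermite functions, and let $\hat b_m$ be the least squares estimator on
$$S_m=\mathrm{span}(h_0,\dots,h_{m-1})=\{P(x)e^{-x^2/2}:\deg P<m\}.$$

Comte and Genon-Catalot (2020a) analyse this estimator with unbounded $\sigma$. Except for a first bound in empirical norm, their risk bounds use a stability condition inspired by Cohen *et al.* (2013):
$$\Big\|\sum_{j<m}h_j^2\Big\|_\infty\big(\|\Psi_m^{-1}\|_{\rm op}\vee1\big)\le\frac{1-\log2}{10}\,\frac n{\log n},\qquad \Psi_m=\Big(\int h_jh_lf\Big)_{j,l<m}.\tag{2}$$
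Their simulations with a Gaussian design select dimensions well outside (2), and the results are good. This raises the question: *what does $\hat b_m$ do once (2) fails?*

We show that it fits $b$ on the sample far better than approximation theory in $S_m$ predicts. Take $X_1\sim\mathcal N(0,v)$ and $k=(v+\frac12)\log(n/m)$. For $m\le k$, the maximal bias is that of $S_m$, as expected. For $m>k$, it is that of $S_M$ with
$$M=\frac{(m+k)^2}{4k}.$$
The reason is that the sample fills only a short interval. A function of $S_m$ can match the few outer points, at the price of one degree each, and use all its other oscillations inside that interval.

The earlier risk bounds that we know do not detect this effect. Comte and Genon-Catalot (2020b) and Dussap (2023) work under conditions like (2), and Tang and Zhou (2014) restore stability by changing the design. The distribution-free bounds of Györfi *et al.* (2002, Theorem 11.3) and Mourtada *et al.* (2021) need no stability. However, they measure the bias by the distance from $b$ to $S_m$ in $\mathbb L^2(f(x)dx)$, so on the classes considered here they give at best $n^{-s/(s+1)}$. Tang (1993) and Hu and Yu (2024) show that a tuned dilation of the Hermite basis improves its resolution and can double the order of approximation. Here no dilation is applied, and the gain comes from the sample. The exponent $2s/(2s+1)$ itself is classical, and is reached by other estimators for bounded Hölder functions of unbounded covariates (Kohler *et al.*, 2009).

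Our tools come from weighted potential theory (Saff and Totik, 1997). The idea that a discrete set of nodes constrains the equilibrium measure is due to Rakhmanov (1996); see also Dragnev and Saff (1997).

Section 2 contains the results for a fixed dimension, and Section 3 treats model selection without a stability constraint. Section 4 gives examples and Section 5 concludes. Proofs are in Section 6 and auxiliary facts in Section 7.

## 2. Projection estimator on a fixed space

We write $\|t\|_n^2=n^{-1}\sum_it^2(X_i)$ and $\|t\|_f^2=\int t^2f$, and $\|t\|$ for the $\mathbb L^2(dx)$-norm. For $m\le n$, the estimator is a.s. well defined. Let $\Pi_m$ be the orthogonal projection of $\mathbb R^n$ on $\{(t(X_i))_i:t\in S_m\}$. Its diagonal entries $\Pi_{m,ii}\in[0,1]$ are the leverages, and their sum is $m$. The empirical risk is
$$\mathcal R_{m,n}(b):=\mathbb E\|\hat b_m-b\|_n^2=\mathcal B_{m,n}(b)+\frac{\mathbb E\widehat T_m}n,\tag{3}$$
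where
$$\mathcal B_{m,n}(b)=\mathbb E\inf_{t\in S_m}\|b-t\|_n^2,\qquad \widehat T_m=\sum_{i=1}^n\sigma^2(X_i)\,\Pi_{m,ii}.$$
In the notation of Comte and Genon-Catalot (2020a), $\widehat T_m=\mathrm{Tr}(\widehat\Psi_m^{-1}\widehat\Psi_{m,\sigma^2})$. The usual next step is to exchange the expectation and the infimum in $\mathcal B_{m,n}$. This is the step we avoid.

### 2.1. Risk in empirical norm

Our starting point is deterministic.

**Proposition 2.1.** *Let $0<\eta\le1/2$, and let $k,\ell,M$ be positive integers with*
$$k\le M,\qquad k\le(1-\eta)^4\ell,\qquad 2\sqrt{kM}\le2k+(1-\eta)(\ell-k).\tag{4}$$
*Put $r=\sqrt{2k}$, and let $x_1,\dots,x_N$ be real points outside $[-r,r]$. There is $r'\ge(1-\eta)\sqrt{2\ell}$ with the following property. For every $u\in S_M$, some $w\in S_{\ell+N}$ satisfies $w(x_i)=u(x_i)\mathbf 1_{|x_i|<r'}$ for all $i$, and*
$$\sup_{|x|\le r}|u(x)-w(x)|\le\frac{2(24\ell)^{1/\eta}}{\eta^3}\,e^{-4\eta^2(\ell-k)/5}\,W\|u\|_\infty,\qquad W=\prod_{i=1}^N\frac{11|x_i|}{\eta^2r}.\tag{5}$$

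This gives a bias bound for a general design.

**Theorem 2.1.** *Let $k,m$ be integers with $1\le k\le m/32$, $m\le n$ and*
$$n\,\mathbb E\big[|X_1|\mathbf 1_{|X_1|>\sqrt{2k}}\big]\le10^{-5}m\sqrt{2k}.\tag{6}$$
*Put $M=\lfloor m^2/(64k)\rfloor$. Then, for a numerical constant $C$,*
$$\mathcal B_{m,n}(b)\le\inf_{t\in S_M}\big\{2\|b-t\|_f^2+Ce^{-m/10}\|t\|_\infty^2\big\}+\mathbb E\big[b^2(X_1)\mathbf 1_{X_1^2>m/4}\big]+e^{-m/160}\,\mathbb E^{1/2}[b^4(X_1)].\tag{7}$$

Note that the infimum is over $S_M$, whereas the estimator has $m$ parameters.

To obtain exact constants, we consider sequences of pairs $(m,n)$ under the following assumptions.

**(A1)** $f$ is continuous and positive, and $-\log f(x)\sim c|x|^\gamma$ as $|x|\to\infty$, with $c>0$ and $0<\gamma\le2$.

**(A2)** $\sigma$ is locally bounded, and $\sigma^2(x)\sim\sigma_\infty^2|x|^p$ as $|x|\to\infty$, with $\sigma_\infty>0$ and $p\ge0$.

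**(A3)** $m\to\infty$, and $m\le n^{1-\epsilon}$ for some fixed $\epsilon>0$.

Define
$$\beta=1+c\mathbf 1_{\gamma=2},\quad \rho=\Big(\frac1c\log\frac nm\Big)^{1/\gamma},\quad k=m\wedge\frac{\beta\rho^2}2,\quad a=\sqrt{\frac{2k}\beta},\quad M^\star=\frac{(m+k)^2}{4k}.\tag{8}$$
To first order, $\rho$ is the $m$-th largest of the $|X_i|$. We use the regularity classes of Comte and Genon-Catalot (2020a,b):
$$W_f^s(R)=\Big\{b\in\mathbb L^2(f(x)dx):\ \inf_{t\in S_j}\|b-t\|_f^2\le Rj^{-s}\ \text{ for all }j\ge1\Big\}.$$
Fix $s,R,B>0$. Let $\mathcal W$ be the set of $b\in W_f^s(R)$ with $\mathbb E\,b^4(X_1)\le B^4$, and let $\mathcal W_\infty$ be its subset where $\|b\|_\infty\le B$.

**Theorem 2.2.** *Under* **(A1)** *and* **(A3)**,
$$\sup_{b\in\mathcal W}\mathcal B_{m,n}(b)\sim\sup_{b\in\mathcal W_\infty}\mathcal B_{m,n}(b)\sim R\,(M^\star)^{-s}.$$

For the variance, introduce the leverage distribution $\hat\nu=m^{-1}\sum_i\Pi_{m,ii}\,\delta_{X_i/a}$ and the mixtures of the semicircle and arcsine laws
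$$\mu_\lambda(du)=\Big(\frac{2\lambda}\pi\sqrt{1-u^2}+\frac{1-\lambda}{\pi\sqrt{1-u^2}}\Big)\mathbf 1_{|u|<1}\,du,\qquad0\le\lambda\le1.$$
Put $c_p=\pi^{-1}\int_0^\pi|\cos\theta|^pd\theta$.

**Theorem 2.3.** *Assume* **(A1)** *and* **(A3)**. *If $k/m\to\lambda$, then $\hat\nu\to\mu_\lambda$ weakly, in probability. If* **(A2)** *also holds, then, whether or not $k/m$ converges,*
$$\frac{\widehat T_m}{\sigma_\infty^2c_p\,a^p\big(m-\frac p{p+2}k\big)}\longrightarrow1\quad\text{in }\mathbb L^1.$$

Together with (3), these theorems give our main formula:
$$\boxed{\ \sup_{b\in\mathcal W}\mathcal R_{m,n}(b)\sim R\Big(\frac{4k}{(m+k)^2}\Big)^s+\frac{\sigma_\infty^2c_p}n\Big(\frac{2k}\beta\Big)^{p/2}\Big(m-\frac{pk}{p+2}\Big).\ }\tag{9}$$
When $k=m$, the two terms have orders $m^{-s}$ and $m^{1+p/2}/n$. When $m\gg k$, they have orders $(\rho/m)^{2s}$ and $m\rho^p/n$. Thus, past the threshold, the exponent of the bias doubles and the variance grows only about linearly in $m$.

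### 2.2. Risk bound in integral norm

No element of $S_m$ can beat $\inf_{t\in S_m}\|b-t\|_f$, so the estimator must be modified away from the sample. Let $\bar b_m=(-B)\vee(\hat b_m\wedge B)$. The next bound adapts the leave-one-out argument of Mourtada *et al.* (2021, Theorem 1), keeping the empirical bias.

**Proposition 2.2.** *If $\|b\|_\infty\le B$ and $m\le n$, then*
$$\mathbb E\|\bar b_m-b\|_f^2\le\mathcal R_{m,n+1}(b)+\frac{8B^2m}{n+1}.$$

Hence (9) also bounds the integral risk of $\bar b_m$ on $\mathcal W_\infty$. The bound holds up to a factor $1+o(1)$ if $p>0$, and up to a constant if $p=0$.

### 2.3. Discussion on rates and lower bound

Put
$$\rho_n=\Big(\frac{2s\log n}{(2s+1)c}\Big)^{1/\gamma},\qquad\psi_n=\Big(\frac{\rho_n^{\,p+1}}n\Big)^{2s/(2s+1)}.$$

**Corollary 2.1.** *Assume* **(A1)** *and* **(A2)**.

1. *If $m\to\infty$ and (2) holds, then $k\sim m$. Uniformly over the dimensions satisfying (2), $\sup_{\mathcal W_\infty}\mathcal R_{m,n}\gtrsim(\log n)^{-2s/\gamma}$.*
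2. *Over all dimensions,*
$$\min_{m\le n}\ \sup_{b\in\mathcal W}\mathcal R_{m,n}(b)\sim(2s+1)\big(R(2\beta)^s\big)^{\frac1{2s+1}}\Big(\frac{\sigma_\infty^2c_p}{2s}\Big)^{\frac{2s}{2s+1}}\psi_n.$$
*The order $\psi_n$ is attained for $m\asymp n\psi_n/\rho_n^p$. For such $m$, $\sup_{\mathcal W_\infty}\mathbb E\|\bar b_m-b\|_f^2=O(\psi_n)$.*

In the Gaussian case, neither the power of $n$ nor the power of $\log n$ can be improved.

**Proposition 2.3.** *If $X_1$ and $\varepsilon_1$ are centered Gaussian and* **(A2)** *holds, then*
$$\liminf_{n\to\infty}\ \psi_n^{-1}\inf_{\tilde b}\sup_{b\in\mathcal W_\infty}\mathbb E\|\tilde b-b\|_n^2>0,$$
*where the infimum is over all estimators. The same holds for $\|\cdot\|_f$.*

There is no conflict with the lower bound $n^{-s/(s+1)}$ of Comte and Genon-Catalot (2020a,b). That bound concerns the integral norm on the whole of $W_f^s(R)$, whose elements may be very large where there are no data.

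## 3. Adaptive procedure

Suppose that $\sigma$ is known, and let $\Sigma=\mathrm{diag}(\sigma^2(X_i))$. The penalty of Comte and Genon-Catalot (2020a) is proportional to $m\widehat V(m)/n$, where $\widehat V(m)=1+\|\Pi_m\Sigma\Pi_m\|_{\rm op}$. We keep this penalty and drop their restriction on the dimensions:
$$\hat m=\arg\min_{1\le m\le n}\Big\{-\|\hat b_m\|_n^2+\kappa\frac{m\widehat V(m)}n\Big\}.$$

**Theorem 3.1.** *Assume* **(A1)**, **(A2)**, *$\mathbb E\varepsilon_1^{10}<\infty$ and $\kappa\ge8$. Then $\sup_{b\in\mathcal W}\mathbb E\|\hat b_{\hat m}-b\|_n^2=O(\psi_n)$.*

The procedure uses none of $f,s,R,B$. The selection argument is the standard one for a fixed design (Baraud, 2000), and the rate comes from Theorem 2.2.

## 4. Examples

**Gaussian design.** Comte and Genon-Catalot (2020a, Table 1) take $X_1\sim\mathcal N(0,1/3)$ and $n=1000$. Their three variance functions satisfy **(A2)** with $p=0,1,2$. The function $t(x)=(x^2-1/5)e^{-x^2/2}$ has $\|t\|_\infty^2/\|t\|_f^2>7$, while the right side of (2) is below $4.5$. So (2) fails for every $m\ge3$. The reported mean dimensions lie between $5.0$ and $16.1$, all in the unstable range.

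**Designs with a finite moment.** Let $f,b,\sigma$ be bounded, with $b\in\mathbb L^2(dx)$ and $\sum_jj^s\langle b,h_j\rangle^2<\infty$. Suppose that $\mathbb E|X_1|^\nu<\infty$ for some $\nu>2s\vee1$. Then (6) holds with $k\asymp(n/m)^{2/\nu}$. In (7), take for $t$ the $\mathbb L^2(dx)$-projection of $b$ on $S_M$. This gives
$$\mathcal R_{m,n}(b)=O(n^{-\tau})\quad\text{for } m\asymp n^{1-\tau},\qquad\tau=\frac{2s}{2s+1+2s/\nu}.$$
The condition $\nu>2s$ ensures both $k=o(m)$ and $\tau>s/(s+1)$.

**Laguerre basis.** Here $X_1\ge0$ and the model is $\{P(x)e^{-x}:\deg P<m\}$.

**Proposition 4.1.** *Suppose that $1\le k\le m/16$, $m\le n$ and $n\mathbb E[X_1\mathbf 1_{X_1>k}]\le10^{-5}mk$. Then (7) holds for the Laguerre spaces, with $M=\lfloor m^2/(32k)\rfloor$ and with the indicator $\mathbf 1_{X_1>m/4}$.*

For a Gamma design and $m\gg\log n$, one can take $k\asymp\log n$, so that $M\asymp m^2/\log n$.

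## 5. Concluding remarks

The stability condition guarantees that the empirical and integral norms are comparable on $S_m$. For light-tailed designs, the failure of this comparison is what lets the Hermite estimator reach the rate $\psi_n$.

The exact constants are proved only for the Hermite basis, and adaptation only in empirical norm. The asymptotics involve $\log(n/m)$ and may be slow to set in. We have not addressed rounding errors, which matter if the normal equations are solved directly.

## 6. Proofs

The polynomials $p_j$, the spaces $\mathcal H_j$, the operators $H_\alpha$ and the functions $g,G_\lambda$ are defined in Section 7. We write $T_d$ for the Chebyshev polynomial of degree $d$.

### 6.1. Proof of Proposition 2.1

*The contour.* The mean of $\log\big|y-|x_i|\big|$ over $y\in[(1-\eta)\sqrt{2\ell},\sqrt{2\ell}]$ is at least $\log(\eta\sqrt{2\ell}/(2e))$. Hence this interval contains $r'$ such that
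$$\prod_i\big|1-|x_i|/r'\big|\ge(\eta/(2e))^N.\tag{10}$$
Let $\Gamma$ be the ellipse centered at $0$ with horizontal semi-axis $r'$ and vertical semi-axis $r\sinh\eta$. By (4), $r\le(1-\eta)r'$, so $r\cosh\eta\le r'$. For real $x$,
$$\mathrm{dist}(x,\Gamma)\ge r\eta\,\big|1-|x|/r'\big|.\tag{11}$$
For $|x|\ge r'$ this is immediate. For $|x|<r'$ it follows by convexity, since the filled ellipse contains $\pm r'$ and the centered disc of radius $r\sinh\eta$.

*The approximant.* Write $u=Pe^{-x^2/2}$ and $d=\ell-k$, and set
$$\omega(z)=p_k(z)\,T_d(z/r)\prod_i(z-x_i),\qquad Q(x)=\frac1{2\pi i}\oint_\Gamma\frac{\omega(z)-\omega(x)}{z-x}\,\frac{P(z)}{\omega(z)}\,dz.$$
Then $Q$ is a real polynomial of degree less than $\ell+N$. Take $w=Qe^{-x^2/2}$. Cauchy's formula gives $Q(x_i)=P(x_i)\mathbf 1_{|x_i|<r'}$ and, for $|x|\le r$,
$$u(x)-w(x)=\frac{\omega(x)e^{-x^2/2}}{2\pi i}\oint_\Gamma\frac{P(z)\,dz}{(z-x)\,\omega(z)},\qquad|\omega(x)|e^{-x^2/2}\le\prod_i2|x_i|.\tag{12}$$

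*The integrand.* Fix $z\in\Gamma$ and put $\theta=g(z/r)$. Since $r\cosh\eta\le r'$, we have $\theta\ge\eta$. For real $j\ge k$, put $q_j=\sqrt{k/j}$.

If $j\ge\ell$, the point $z/\sqrt{2j}$ lies on an ellipse with horizontal semi-axis at most $1$ and vertical semi-axis $q_j\sinh\eta$. Hence $g(z/\sqrt{2j})\le q_j\sinh\eta$.

If $k\le j<\ell$, we use that this point lies on the ellipse with semi-axes $q_j\cosh\theta$ and $q_j\sinh\theta$. Hence
$$g(z/\sqrt{2j})\le\operatorname{arsinh}(q_j\sinh\theta)\le q_j\sinh\eta+\theta-\eta,$$
because the middle expression has derivative at most $1$ in $\theta$.

By (20), (4) and $\sinh\eta-\eta\le\eta^2/5$,
$$MG_1\Big(\frac z{\sqrt{2M}}\Big)-kG_1\Big(\frac zr\Big)=\int_k^Mg\Big(\frac z{\sqrt{2j}}\Big)dj\le2(\sqrt{kM}-k)\sinh\eta+d(\theta-\eta)\le d\theta-\tfrac45\eta^2d.$$
Also $|T_d(z/r)|\ge\sinh(d\theta)\ge\eta e^{d\theta}/2$. Applying Lemma 7.1(i) to $P$ and Lemma 7.1(ii) to $p_k$, we obtain
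$$\Big|\frac{P(z)}{p_k(z)T_d(z/r)}\Big|\le\frac2\eta(24k)^{3/(4\eta)}e^{-4\eta^2d/5}\|u\|_\infty.$$

By (10) and (11), $\prod_i2|x_i|/|z-x_i|\le W$, and $|z-x|\ge r\eta^2$ for $|x|\le r$. The length of $\Gamma$ is at most $2\pi\sqrt{2\ell}$. Inserting these bounds in (12) gives (5). □

### 6.2. Proof of Theorem 2.1

Apply Proposition 2.1 with $\eta=1/2$, $\ell=\lceil m/2\rceil$, $u=t$, and the design points outside $[-r,r]$. The conditions (4) hold, since $2\sqrt{kM}\le m/4$. By independence and (6),
$$\mathbb EW\le\big(1+44\,\mathbb E[|X_1|\mathbf 1_{|X_1|>r}]/r\big)^n\le e^{m/80}.$$
So $W\le e^{m/40}$ outside an event of probability at most $e^{-m/80}$.

When $W\le e^{m/40}$, we have $N\le\log W\le m/40$, so $w\in S_m$. Since $\ell-k\ge15m/32$, the square of the bound (5) is at most $Ce^{-m/10}\|t\|_\infty^2$. As $r'\ge\sqrt m/2$, for every $i$,
$$(b-w)^2(X_i)\le2(b-t)^2(X_i)+2Ce^{-m/10}\|t\|_\infty^2+b^2(X_i)\mathbf 1_{X_i^2>m/4}.$$
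On the exceptional event, we use the approximant $0$ and the Cauchy–Schwarz inequality. □

### 6.3. A local stability lemma

In Sections 6.3–6.5, **(A1)** and **(A3)** hold and $\delta\in(0,1/4]$ is fixed. Put
$$\beta_\pm=\beta\pm\delta,\qquad a'=(1-2\delta)a,\qquad\alpha=\frac{8m}{\delta^2a^2}\ge\frac{4\beta}{\delta^2}.$$
Note that $a\to\infty$ and $a\le\rho$. By **(A1)**, $\log f(x)=-(\beta-1)x^2+o(x^2)$, so
$$C_\delta^{-1}e^{-\beta_+x^2}\le e^{-x^2}f(x)\le C_\delta e^{-\beta_-x^2}.\tag{13}$$
Moreover, for each $q\ge0$,
$$n\,\mathbb E\big[|X_1|^q\mathbf 1_{|X_1|>(1+\delta)\rho}\big]=n(m/n)^{(1+\delta)^\gamma+o(1)}=o(m).\tag{14}$$

**Lemma 6.1.** *There are $c'>0$ and events $\Omega_n$, with $\mathbb P(\Omega_n^c)\le\exp(-n^{c'})$ for large $n$, on which the following holds. For all $|x_0|\le a'$ and $F\in\mathcal H_m(\alpha,x_0)$,*
$$\|F\|^2\le\frac8n\sum_{i:|X_i|\le a}\frac{|F(X_i)|^2}{f(X_i)}.\tag{15}$$
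*For all $t=Pe^{-x^2/2}\in S_m$ and $z\in\mathbb C$, with a deterministic $o(m)$,*
$$|P(z)|\le\|t\|_n\exp\{mG_{k/m}(z/a')+o(m)\}.\tag{16}$$
*Both statements allow complex coefficients.*

*Proof.* Cut $I=[-(1-\delta)a,(1-\delta)a]$ into $O(m)$ cells $J$ of equal length $h\asymp a/m$, with $h^2\le1/(16m\alpha)$. The variable $Z_J=\sum_i\mathbf 1_J(X_i)/(nf(X_i))$ has mean $h$. Chernoff's bound gives
$$\mathbb P(Z_J<h/2)\le\exp(-nh\min_If/8),\qquad nh\min_If\ge(n/m)^{1-(1-\delta)^\gamma+o(1)}.$$
So $\Omega_n=\{\min_JZ_J\ge h/2\}$ has the stated probability.

By (18), $\int_{I^c}|F|^2\le\|F\|^2/4$ and $2h^2\|F'\|^2\le\|F\|^2/4$. On each cell,
$$\int_J|F|^2\le2h\min_J|F|^2+2h^2\int_J|F'|^2.$$
Summing gives $\|F\|^2\le4h\sum_J\min_J|F|^2$, which implies (15) on $\Omega_n$.

For $|y|\le a'$, the function $F(x)=P(x)e^{-\beta x^2/2-(\alpha-\beta)(x-y)^2/2}$ belongs to $\mathcal H_m(\alpha,(1-\beta/\alpha)y)$. By (18) and (15),
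$$|P(y)|^2e^{-\beta y^2}=|F(y)|^2\le8\sqrt{2m\alpha}\,\sup_{|x|\le a}\frac{e^{-(\beta-1)x^2}}{f(x)}\,\|t\|_n^2\le e^{o(m)}\|t\|_n^2,$$
since $a^2\le2m$. As $\beta y^2/2\le k(y/a')^2$, Lemma 7.1(i) gives (16). □

### 6.4. Proof of Theorem 2.2

Passing to subsequences, we may assume that $k/m\to\lambda$.

**Upper bound on $\mathcal W$.** If $\lambda=1$, then $M^\star\sim m$ and the bound $\mathcal B_{m,n}(b)\le Rm^{-s}$ suffices.

Let $\lambda<1$, so that $a=\rho$ eventually. Take $\eta$ small, then $\delta$ small relative to $\eta^2(1-\lambda)$, and set
$$k_1=\big\lceil\beta_+(1+\delta)^2\rho^2/2\big\rceil,\quad\ell=\lfloor(1-\delta)m\rfloor,\quad M=\Big\lfloor\frac{(2k_1+(1-\eta)(\ell-k_1))^2}{4k_1}\Big\rfloor.$$
The triple $(k_1,\ell,M)$ satisfies (4) for large $n$.

Let $t$ be the $\|\cdot\|_f$-projection of $b$ on $S_M$, and write $t(x)=u(\sqrt{\beta_+}x)e^{(\beta_+-1)x^2/2}$. Then $u\in S_M$. By (13) and (18), $\|u\|_\infty^2=O(m)$ uniformly in $b$.

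Apply Proposition 2.1 to $u$ and to those points $\sqrt{\beta_+}X_i$ that exceed $\sqrt{2k_1}$ in absolute value. By (14), $\mathbb EW\le e^{o(m)}$. So $N\le\log W\le\delta m$ outside an event of probability at most $e^{-\delta m/2}$. In that case $\tilde t(x)=w(\sqrt{\beta_+}x)e^{(\beta_+-1)x^2/2}$ belongs to $S_m$, and at each design point $x$,
$$|b-\tilde t|\le|b-t|+|b|\mathbf 1_{\beta_+x^2\ge\ell/2}+e^{-4\eta^2(\ell-k_1)/5+\delta m+o(m)}\,e^{(\beta_+-1)x^2/2}\mathbf 1_{|x|\le2\rho}.$$

By (13) and $\rho^2\le2m$, we have $\mathbb E[e^{(\beta_+-1)X_1^2}\mathbf 1_{|X_1|\le2\rho}]\le e^{16\delta m+o(m)}$. So the third term has exponentially small $\|\cdot\|_f$-norm. By Cauchy–Schwarz and **(A1)**, the second term and the exceptional event contribute less than any power of $1/m$. As $M\le m^2$, Minkowski's inequality yields
$$\sup_{\mathcal W}\mathcal B_{m,n}\le(1+o(1))RM^{-s}.$$
Finally, $\lim M/M^\star$ tends to $1$ when $\delta\to0$ and then $\eta\to0$.

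**Lower bound on $\mathcal W_\infty$.** We use a function that oscillates slightly faster than (16) allows. Let
$$\xi=\frac{m+k}{a'}+\frac{\delta m}a,\qquad e_y(x)=\Big(\frac{\alpha-1}\pi\Big)^{1/4}e^{-(\alpha-1)(x-y)^2/2},\qquad E=\int_{-1}^1e_y^2\,dy,$$
and $b_0(x)=E(x)\cos(\xi x)$. We have $\|e_y\|=1$, $E(x)\le e^{-(\alpha-1)(|x|-1)_+^2}$, and $E\ge1/4$ on $[-1,1]$. Also $\xi\to\infty$. Hence, for large $n$, $E\le Cf$ and $\|b_0\|_f\ge1/C$, with $C$ independent of $\delta$.

*Step 1: $b_0$ is almost orthogonal to $S_m$ on the sample.* Put $\chi_y(x)=e_y(x)\cos(\xi x)$ and
$$\Delta_y=\sup\Big\{\Big|\langle\chi_y,F\rangle_n-f(y)\int\chi_yF\Big|:F\in e_yS_m,\ \|F\|=1\Big\}.$$
Note that $e_yS_m=\mathcal H_m(\alpha,(1-1/\alpha)y)$. By (18), the squares of an orthonormal basis of this space sum to at most $\sqrt{2m\alpha}=o(n)$. Expanding in this basis gives
$$\mathbb E\Delta_y^2\le\frac{2\sqrt{2m\alpha}\,\|f\|_\infty}n+2\|e_y(f-f(y))\|^2\le o(1)+\iota(\delta).$$
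Here $\iota(\delta)\to0$ as $\delta\to0$, because $\alpha\ge4/\delta^2$ and $f$ is bounded and uniformly continuous.

Work on $\Omega_n$, and let $t=Pe^{-x^2/2}\in S_m$ with $\|t\|_n=1$. For $|y|\le1$,
$$\int\chi_ye_yt=\sqrt{\frac{\alpha-1}\pi}\ \mathrm{Re}\int_{\mathbb R}P(z)e^{-z^2/2-(\alpha-1)(z-y)^2+i\xi z}dz.$$
Move the line of integration to $z=x+i\tau$, with $\tau=\delta m/(4\alpha a)$. By (16) and (21),
$$\log|P(z)|\le(m+k)\tau/a'+C_0m(x^2+\tau^2)/a'^2+o(m).$$
For small $\delta$, we have $2C_0m/a'^2\le\alpha-1$. Moreover, $x^2\le2(x-y)^2+2$ and $m/a'^2=o(m)$. So the logarithm of the modulus of the integrand is at most
$$o(m)-\frac{x^2}2+2\alpha\tau^2-\frac{\delta m\tau}a=o(m)-\frac{x^2}2-\frac{\delta^4m}{64}.$$
Thus $\int\chi_ye_yt=o(1)$, uniformly in $t$ and $y$.

By (15), $\int_{-1}^1\|e_yt\|^2dy\le8\|E/f\|_\infty\le8C$. Consequently,
$$|\langle b_0,t\rangle_n|=\Big|\int_{-1}^1\langle\chi_y,e_yt\rangle_n\,dy\Big|\le\Big(8C\int_{-1}^1\Delta_y^2dy\Big)^{1/2}+o(1).$$
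The supremum of the left side over $t$ is $\|\Pi_mb_0\|_n$, which is at most $1$ off $\Omega_n$. Therefore
$$\mathcal B_{m,n}(b_0)=\|b_0\|_f^2-\mathbb E\|\Pi_mb_0\|_n^2\ge\big(1-C'\iota(\delta)-o(1)\big)\|b_0\|_f^2,\tag{17}$$
with $C'$ independent of $\delta$.

*Step 2: regularity of $b_0$.* Let $V(x)=E(x)e^{-(\beta_--1)x^2/2}$. Since $|E^{(j)}(x)|\le C_j\alpha^{j/2}e^{-(|x|-1)_+^2}$, we have $\|x^lV^{(j)}\|\le C_{j,l}\,\alpha^{j/2}$. Moreover, $\alpha=o(\xi^2)$. For each fixed integer $q$, it follows that
$$\|H_{\beta_-}^q(Ve^{i\xi x})\|=\big\|\big((\xi-i\partial_x)^2+\beta_-^2x^2\big)^qV\big\|=\xi^{2q}(\|V\|+o(1)).$$
By (13) and (19), for large $n$ and all $j\ge1$,
$$\inf_{t\in S_j}\|b_0-t\|_f^2\le C'_\delta\|b_0\|_f^2\Big(\frac{\xi^2}{2\beta_-j}\Big)^{2q},$$
where $C'_\delta$ does not depend on $q$.

Choose $q\ge s/2$ with $(1+\delta)^{2q}\ge C'_\delta$, and put $M_1=(1+\delta)\xi^2/(2\beta_-)$. The infimum is then at most $\|b_0\|_f^2(M_1/j)^s$ for $j\ge M_1$. For $j<M_1$, the same bound follows by taking $t=0$.

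Hence $b=(RM_1^{-s})^{1/2}b_0/\|b_0\|_f$ belongs to $W_f^s(R)$, and $\|b\|_\infty\to0$. Since $M_1\le(1+O(\delta))M^\star$, the lower bound follows from (17) on letting $\delta\to0$. □

### 6.5. Proof of Theorem 2.3

Again we may assume that $k/m\to\lambda$. Let
$$\widehat K(z)=\sup\{|P(z)|^2:P\in\mathbb C[x],\ \deg P<m,\ \|Pe^{-x^2/2}\|_n\le1\},$$
so that $\Pi_{m,ii}=\widehat K(X_i)e^{-X_i^2}/n$.

*Step 1: for nonreal $z$, $(2m)^{-1}\log\widehat K(az)\to G_\lambda(z)$ in probability.* The upper bound follows from (16) as $\delta\to0$.

For the lower bound, let $j=\lfloor k\rfloor\wedge(m-1)$ and $P_0(x)=p_j(\sqrt{\beta_-}x)$. By (13), $\mathbb E\|P_0e^{-x^2/2}\|_n^2=O(1)$. If $\lambda=1$, take $P=P_0$. Otherwise $a=\rho$ eventually, and we take
$$P(x)=P_0(x)\,T_{m-1-j-N}\Big(\frac x{(1+\delta)a}\Big)\prod_{i:|X_i|>(1+\delta)a}\Big(1-\frac x{X_i}\Big),$$
where the number $N$ of factors is $o_{\mathbb P}(m)$ by (14). Then $|P|\le2^N|P_0|$ at every design point, and $|1-az/X_i|\ge|\mathrm{Im}\,z|/|z|$. In both cases, Lemma 7.1(ii) gives
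$$\frac1{2m}\log\widehat K(az)\ge\lambda G_1\big(z\sqrt{\beta_-/\beta}\big)+(1-\lambda)g\Big(\frac z{1+\delta}\Big)-o_{\mathbb P}(1).$$
We conclude by letting $\delta\to0$.

*Step 2: convergence of $\hat\nu$.* As in Simon (2009), we compare $\hat\nu$ with a distribution of zeros. Let $\pi_m$ be the monic orthogonal polynomial of degree $m$ for the measure $n^{-1}\sum_ie^{-X_i^2}\delta_{X_i}$. Its zeros $a\zeta_1,\dots,a\zeta_m$ are real and simple, and the polynomials $\pi_m(x)/(x-a\zeta_l)$ are pairwise orthogonal. Hence
$$\widehat K(az)=|\pi_m(az)|^2\sum_lw_l|z-\zeta_l|^{-2}\quad\text{for some }w_l>0.$$
For fixed nonreal $z$, the function $u\mapsto\log|(z-u)/(i-u)|$ is continuous on $\mathbb R$ and vanishes at infinity. With $\nu'=m^{-1}\sum_l\delta_{\zeta_l}$, we thus get
$$\int\log\Big|\frac{z-u}{i-u}\Big|\nu'(du)=\frac1{2m}\log\frac{\widehat K(az)}{\widehat K(ai)}+O\Big(\frac1m\Big)\ \xrightarrow{\ \mathbb P\ }\ \int\log\Big|\frac{z-u}{i-u}\Big|\mu_\lambda(du).$$
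Every subsequence has a further subsequence along which this holds a.s. for a countable dense set of $z$. Any vague limit of $\nu'$ then has the same integrals as $\mu_\lambda$ for all nonreal $z$. By differentiation it has the same Stieltjes transform, so it equals $\mu_\lambda$.

Let $D=\mathrm{diag}(X_i/a)$. The $\zeta_l$ are the eigenvalues of $\Pi_mD\Pi_m$ on the range of $\Pi_m$. Multiplication by $x$ raises the degree by one, so $(I-\Pi_m)D\Pi_m$ has rank at most one. Thus $D$ differs from its block diagonal part by a matrix of rank at most two, and so do their resolvents. The Stieltjes transforms of $\hat\nu$ and $\nu'$ therefore differ by at most $4/(m|\mathrm{Im}\,z|)$. This proves the first assertion.

*Step 3: tails.* We claim that $\mathbb E\int_{|u|>A}|u|^p\hat\nu(du)\to0$ for some fixed $A\ge2$. When $a=\rho$, this follows from $\Pi_{m,ii}\le1$ and (14).

When $a<\rho$, we have $k=m$ and $e^{-x^2}f(x)\le Ce^{-m(x/a)^2}$. By (16) with $\delta=1/4$, the contribution of $\Omega_n$ is at most
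$$e^{o(m)}\int_{|u|>A}|u|^pe^{m(2G_1(2u)-u^2)}du.$$
This tends to $0$ for large $A$, since $G_1$ grows logarithmically. The contribution of $\Omega_n^c$ is $O(n\,\mathbb P^{1/2}(\Omega_n^c))=o(1)$.

By **(A2)**, $a^{-p}\sigma^2(au)$ is bounded by $C(1+|u|^p)$, and it converges to $\sigma_\infty^2|u|^p$ locally uniformly away from $0$. Since $\mu_\lambda$ has no atom,
$$\frac{\widehat T_m}{ma^p}=\int\frac{\sigma^2(au)}{a^p}\hat\nu(du)\longrightarrow\sigma_\infty^2\int|u|^pd\mu_\lambda=\sigma_\infty^2c_p\Big(1-\frac{p\lambda}{p+2}\Big)\quad\text{in }\mathbb L^1.\qquad\square$$

### 6.6. Proof of Proposition 2.2

Take a sample of size $n+1$, with estimator $\hat b$ and leverages $l_i$. Let $\hat b^{(i)}$ be computed without observation $i$, and let $\bar b^{(i)}$ be its clipped version. The leave-one-out identity reads
$$(\hat b-b)(X_i)=(1-l_i)(\hat b^{(i)}-b)(X_i)+l_i\sigma(X_i)\varepsilon_i.$$
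The two terms on the right are orthogonal given the design. Clipping does not increase the error, and the clipped error is at most $2B$. Since $1\le(1-l_i)^2+2l_i$,
$$\mathbb E(\bar b^{(i)}-b)^2(X_i)\le\mathbb E(\hat b-b)^2(X_i)+8B^2\,\mathbb El_i.$$
The left side equals $\mathbb E\|\bar b_m-b\|_f^2$. Averaging over $i$ gives the result. □

### 6.7. Proof of Corollary 2.1

(1) Let $K_m(x)=\sup_{t\in S_m}t^2(x)/\|t\|_f^2$. For fixed $m$ and $n\to\infty$, the law of large numbers shows that $\hat\nu$ tends to the image of $m^{-1}K_mf\,dx$ under $x\mapsto x/\sqrt{2m/\beta}$. Apply Theorem 2.3 with $n$ growing fast enough in $m$. It shows that these images tend to $\mu_1$ as $m\to\infty$.

Under (2), $K_m\le n$. Hence, for every $\delta\in(0,1)$,
$$n\,\mathbb P\big(|X_1|>(1-\delta)\sqrt{2m/\beta}\big)\gtrsim m.$$
By **(A1)**, $\rho\ge(1-o(1))\sqrt{2m/\beta}$, that is, $k\sim m$. So all stable dimensions are at most $m'=\lceil C(\log n)^{2/\gamma}\rceil$. The bias is nonincreasing in $m$, and Theorem 2.2 at $m'$ gives the lower bound.

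(2) Both terms of (3) are monotone in $m$. Applying Theorems 2.2 and 2.3 at $m=\lfloor n^{1/(2s+1)\pm\delta}\rfloor$ shows that a maximal risk $O(\psi_n)$ forces $\log m/\log n\to1/(2s+1)$. For such $m$, we have $\rho\sim\rho_n$ and $k=o(m)$. With $x=m/\rho_n$, formula (9) is equivalent to
$$R(2\beta)^sx^{-2s}+\sigma_\infty^2c_p\rho_n^{p+1}x/n.$$
We minimize over $x$, and use Proposition 2.2 for the last assertion. □

### 6.8. Proof of Proposition 2.3

We use a standard hypercube prior. Let $D=\delta\sqrt{\log n}$, and choose $h\sim(D^{p+1}/n)^{1/(2s+1)}$ such that $J=D/h$ is an integer. Take a smooth $\varphi$ supported in $(0,1)$ with $\|\varphi\|=1$. For $\theta\in\{-1,1\}^J$, set
$$b_\theta=\sum_{j=0}^{J-1}\theta_j\varphi_j,\qquad\varphi_j(x)=\Big(\frac{c_1h^{2s}}{Df(x)}\Big)^{1/2}\varphi\Big(\frac{x-D}h-j\Big).$$

Since $f$ is Gaussian, $\sqrt fS_l=\mathcal H_l(\beta,0)$. The function $u=\sqrt f\,b_\theta$ satisfies $\|u\|^2=c_1h^{2s}$. As $hD\le1$, it also satisfies $\|H_\beta^qu\|\le C_qh^{-2q}\|u\|$. By (19) with $2q\ge s$,
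$$\inf_{t\in S_l}\|b_\theta-t\|_f^2\le Cc_1h^{2s}\min\{1,(h^2l)^{-2q}\}\le Cc_1l^{-s}.$$
Also $\|b_\theta\|_\infty^2=O(h^{2s}n^{4c\delta^2})$. So $b_\theta\in\mathcal W_\infty$ if $c_1$ and $\delta$ are small and $n$ is large.

Give $\theta$ the uniform prior. Conditionally on the design, the information on $\theta_j$ is carried by a statistic of law $\mathcal N(\theta_jI_j,I_j)$, where $I_j=\sum_i\varphi_j^2(X_i)/\sigma^2(X_i)$. Uniformly in $j$, $\mathbb EI_j\asymp1$ and the summands are $o(1)$. So $I_j$ lies between two positive constants with probability at least $1/2$.

On that event, the posterior variance of $\theta_j$ has conditional mean bounded below, and $\|\varphi_j\|_n^2\asymp\|\varphi_j\|_f^2\asymp D^p/n$. The supports of the $\varphi_j$ are disjoint. In either norm, the Bayes risk is therefore at least of order $JD^p/n\asymp\psi_n$. □

### 6.9. Proof of Theorem 3.1

Let $\zeta=(\sigma(X_i)\varepsilon_i)_i$ and $Q_j=n\|\Pi_j\zeta\|_n^2$. Given the design, $Q_j$ is a nonnegative quadratic form in the $\varepsilon_i$, of rank at most $j$ and norm at most $\widehat V(j)$. By (22),
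$$\mathbb E\big[(Q_j-2j\widehat V(j))_+\mid X\big]\le\frac{C(j\widehat V(j)^2)^{5/2}}{(j\widehat V(j))^4}\le C\widehat V(n)j^{-3/2}.$$
So $Z=\sum_j(Q_j-2j\widehat V(j))_+$ satisfies $\mathbb EZ\le C\,\mathbb E\widehat V(n)$.

For any $m$, the definition of $\hat m$ gives
$$\|\hat b_{\hat m}-b\|_n^2\le\|\Pi_mb-b\|_n^2+2\langle\zeta,\hat b_{\hat m}-\Pi_mb\rangle_n+\frac\kappa n\big(m\widehat V(m)-\hat m\widehat V(\hat m)\big).$$
The middle term is at most $\frac14\|\hat b_{\hat m}-\Pi_mb\|_n^2+4Q_{m\vee\hat m}/n$. Since $\kappa\ge8$,
$$\tfrac12\|\hat b_{\hat m}-b\|_n^2\le\tfrac32\|\Pi_mb-b\|_n^2+\frac{(\kappa+8)m\widehat V(n)+4Z}n.$$
Finally, $\mathbb E\widehat V(n)=1+\mathbb E\max_i\sigma^2(X_i)=O(\rho_n^p)$. We take $m\asymp n\psi_n/\rho_n^p$ and apply Theorem 2.2. □

### 6.10. Proof of Proposition 4.1

The substitution $x=y^2/2$ maps the Laguerre space of dimension $j$ onto the even functions of $S_{2j}$. Apply Proposition 2.1 to $u(y)=t(y^2/2)$, with $\eta=1/2$, $\ell=m$, $2M$ in place of $M$, and the points $\pm\sqrt{2X_i}$ for which $X_i>k$.

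Here $W=\prod_{X_i>k}44^2X_i/k$ and $\mathbb EW\le e^{m/40}$. On the event $\{W\le e^{m/20}\}$, we have $w\in S_{2m}$. Its even part takes the same prescribed values and satisfies (5). The proof ends as in Section 6.2. □

## 7. Theoretical tools

**Hermite functions** (Szegö, 1975). We have $\|h_j\|_\infty\le1$. The polynomial $p_j=h_je^{x^2/2}$ has leading coefficient $\pi^{-1/4}(2^j/j!)^{1/2}$, and its zeros lie in $(-\sqrt{2j},\sqrt{2j})$.

Let $\mathcal H_j(\alpha,x_0)=\{Pe^{-\alpha(x-x_0)^2/2}:\deg P<j\}$. The space $\mathcal H_j(\alpha,0)$ is spanned by the first $j$ eigenfunctions of $H_\alpha=-\partial_x^2+\alpha^2x^2$, whose eigenvalues are $\alpha(2l+1)$, $l\ge0$. Hence, for $F\in\mathcal H_j(\alpha,x_0)$,
$$\|F'\|^2+\alpha^2\|(x-x_0)F\|^2\le2j\alpha\|F\|^2,\qquad\|F\|_\infty^2\le\|F\|\|F'\|\le\sqrt{2j\alpha}\,\|F\|^2,\tag{18}$$
and, for a Schwartz function $u$,
$$\inf_{F\in\mathcal H_j(\alpha,0)}\|u-F\|\le(2j\alpha)^{-q}\|H_\alpha^qu\|.\tag{19}$$

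**Potentials** (Saff and Totik, 1997). Let $\phi(z)=z+\sqrt{z^2-1}$, with the branch such that $|\phi|\ge1$, and put
$$g=\log|\phi|,\qquad G_\lambda=g+\frac\lambda2\big(1+\mathrm{Re}\,\phi^{-2}\big).$$
The curve $\{g=\theta\}$ is the ellipse with semi-axes $\cosh\theta$ and $\sinh\theta$, and $|T_d|\ge\sinh(dg)$. The function $G_\lambda$ equals $\lambda u^2$ on $[-1,1]$, and it differs from $\int\log|z-u|\,\mu_\lambda(du)$ by a constant. Direct differentiation gives
$$\frac d{dj}\Big[jG_1\big(z/\sqrt{2j}\big)\Big]=g\big(z/\sqrt{2j}\big).\tag{20}$$
In the upper half-plane, $\phi(z)=ie^{-i\arcsin z}$. Expanding near $0$, and using logarithmic growth elsewhere, we get a numerical constant $C_0$ such that
$$G_\lambda(z)\le(1+\lambda)\,\mathrm{Im}\,z+C_0|z|^2\qquad(\mathrm{Im}\,z\ge0,\ 0\le\lambda\le1).\tag{21}$$

**Lemma 7.1.** *(i) If $\deg P\le j$ and $|P(x)|\le e^{\lambda j(x/r)^2}$ on $[-r,r]$, then $|P(z)|\le e^{jG_\lambda(z/r)}$ on $\mathbb C$.*

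*(ii) If $j\ge1$, $0<\eta\le1$ and $g(z/\sqrt{2j})\ge\eta$, then $|p_j(z)|\ge(24j)^{-3/(4\eta)}e^{jG_1(z/\sqrt{2j})}$.*

*Proof.* Part (i) is the maximum principle outside $[-r,r]$. By (i), the function $jG_1(z/\sqrt{2j})-\log|p_j(z)|$ is nonnegative. It is harmonic outside $[-\sqrt{2j},\sqrt{2j}]$, and its value at infinity is $\frac12\log(\sqrt\pi\,j!\,e^j/j^j)\le\frac14\log(24j)$. Harnack's inequality in the variable $1/\phi$ bounds it at $z$ by $\coth(\eta/2)\le3/\eta$ times this value. □

**Quadratic forms** (Whittle, 1960). For a symmetric matrix $A$ and i.i.d. centered $\varepsilon_i$ of variance one, there is a numerical constant $C$ such that
$$\mathbb E|\varepsilon'A\varepsilon-\mathrm{Tr}A|^5\le C\,\mathbb E(\varepsilon_1^{10})\,(\mathrm{Tr}A^2)^{5/2}.\tag{22}$$
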